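# HullVote: One Binned Vote Matches Every Base Model along the Whole ROC Curve, at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemblers for non-decomposable metrics are usually trained for one metric at a time. This paper shows that one ensemble can compete with its base models in all the usual rank metrics at once. Given $M$ base models and $O((\log M+\log(2/\delta))/\varepsilon^2)$ examples of each class, an algorithm called HullVote returns a weighted vote of $O(\varepsilon^{-1/2})$ stumps, rounded into ordered bins. With probability $1-\delta$, its ROC curve (ties broken at random) is nowhere more than $\varepsilon$ below that of any base model. It is therefore within $2\varepsilon$ of the best base model in AUC, in KS and in precision at every $k$. No distributional assumption is needed. The sample size and the number of stumps are optimal up to constants, and the bins cannot be dropped. The result extends to VC classes, where it gives deterministic omniprediction for proper losses with no logarithmic overhead. The running time is nearly linear in the data for fixed $\varepsilon$, but contains a factor $(2/\varepsilon)^{O(\varepsilon^{-1/2})}$. A randomized mixture of votes attains the same bound in polynomial time.

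## 1 INTRODUCTION

A score is often judged by several metrics, and different models win on different ones. Let $(X,y)\sim\mathcal D$ with $y\in\{0,1\}$, let $\mathcal D_y$ be the law of $X$ given the label, and let $\pi=\Pr\{y=1\}\in(0,1)$. Thresholding a score $S$, with ties broken at random, gives a false positive rate $u$ and a true positive rate $v$. These pairs trace the ROC curve of $S$, which is continuous and monotone from $(0,0)$ to $(1,1)$. Three standard losses are read from it:

$$\mathrm{AUC}(S)=1-\int v\,du,\qquad \mathrm{KS}(S)=1-\max(v-u),\qquad \mathrm{P@k}_\alpha(S)=1-\pi v_\alpha .$$

Here $v_\alpha$ is taken at the point that selects a fraction $(1-\pi)u+\pi v=\alpha$ of the population. Apart from the treatment of ties, these are the population losses of Csillag et al. (2022).

Their algorithm, ExactBoost, performs best as an ensembler, where it builds a vote of stumps on the outputs of base models $S_1,\dots,S_M$. Their Proposition 2 states that, for KS or P@k, its training loss is no larger than that of the best base model. The statement concerns one metric at a time, and it does not cover AUC. Behind it lies a broader question: *can one vote of stumps match the best base model in every metric, and what does this cost in data?*

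It can, once its values are grouped into bins, and the cost is a constant multiple of the cost of model selection for KS alone. The contributions are:

- an exact result for base models with finitely many values, for instance on a training sample: some binned vote has an ROC curve on or above all of theirs (Theorem 1);
- the main result: for any class of VC dimension $d$, a binned vote that achieves this within $\varepsilon$ can be learned from $O((d+\log(1/\delta))/\varepsilon^2)$ examples per class (Theorem 2);
- a margin guarantee for one two-layer score in all three losses, with no claim of efficiency (Corollary 2);
- lower bounds showing that the sample size, the number of stumps and the bins are all needed (Proposition 3).

The main obstacle is statistical. The vote needs $m\asymp\varepsilon^{-1/2}$ stumps, so uniform convergence over its weights would ask for about $m/\varepsilon^2=\varepsilon^{-5/2}$ examples. The proof avoids this by showing that, whenever voting reconciles two stumps meant for distant parts of the ROC curve, it gains enough to pay for the complexity of their interaction.

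**Related Work.** Provost and Fawcett (2001) attain the ROC convex hull by switching classifiers with the operating condition. Their decisions need not be nested, so they do not define a ranking.

Competing in many losses with one predictor is omniprediction (Gopalan et al., 2022). For proper losses, Okoroafor et al. (2025) obtain the rate $\tilde O(\sqrt{d/n})$ with a randomized predictor, and Gibbs and Tibshirani (2025) with a deterministic one. The reduction to ensembling one classifier per cost, used below, appears in the latter paper. Noarov and Roth (2026) give deterministic omnipredictors for more general losses. To our knowledge, these bounds carry logarithmic factors, and none is attained by a single vote.

Hu et al. (2024) omnipredict matching losses with multi-index models and ask whether one index suffices. Bateni et al. (2026) prove by Brouwer's theorem that a monotone single-index omnipredictor exists. Theorem 1 is a close relative of their result, and is included as the simplest case of the argument.

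Several tools are borrowed. The vote is a weighted form of monotone rearrangement (Chernozhukov et al., 2010). Its weights come from the excess-demand argument of Gale (1955), and Mansour et al. (2008) use a similar fixed point for domain adaptation. The $\varepsilon^{-1/2}$ approximation of concave curves is classical (Rote, 1992). Paying for complexity with a negative term is in the spirit of Liang et al. (2015). The new ingredients are the locality inequality of Lemma 3 and the penalized fixed point that it permits.

**Organization.** Section 2 describes HullVote, Section 3 states the guarantees, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 OVERVIEW OF HULLVOTE

Let $\mathcal A$ be a nonempty class of subsets of the feature space $\mathcal X$. For ensembling, $\mathcal A$ consists of the *stumps* $\{S_i>t\}$ and $\{S_i\ge t\}$, with $i\le M$ and $t\in[-\infty,\infty]$. They pick out at most $Mq+1$ subsets of any $q$ points, so their VC dimension is $O(\log 2M)$.

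Put $\mu_y=\mathcal D_y$. For a cost $c\in[0,1]$, define

$$R_c(A)=c\,\mu_0(A)+(1-c)\,\mu_1(\mathcal X\setminus A),\qquad V(c)=\inf_{A\in\mathcal A}R_c(A).$$

Let $\mu$ be the measure on $\mathcal X\times\{0,1\}$ whose two slices are $\mu_0$ and $\mu_1$, and write $\mu(A)=\mu_0(A)+\mu_1(A)$. Its total mass is at most 2, and

$$R_c(B)-R_c(A)=\int(c-y)(\mathbf 1_B-\mathbf 1_A)\,d\mu. \tag{1}$$

Hats denote empirical versions. Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon/9$.

**Selecting the stumps.** Start from $c_0=0$. Given $c_{j-1}<1$, let $A_j$ minimize $\widehat R_{c_{j-1}}$ over $\mathcal A$. Let $c_j$ be the largest $c\le1$ with $\widehat R_c(A_j)\le\widehat V(c)+\gamma$. Stop when $c_m=1$. The set $A_j$ serves the costs in $I_j=[c_{j-1},c_j]$.

**Voting.** Let $z(x)=(\mathbf 1_{A_j}(x))_{j\le m}$. Given positive weights $w$ summing to one, put $W_j=w_1+\dots+w_j$ and $W_0=0$. Index $j$ will choose a threshold $t_j\in[W_{j-1},W_j)$. The output is the *binned vote*

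$$T(x)=c_{k(x)},\qquad k(x)=\#\{j:\ w\cdot z(x)>t_j\}. \tag{2}$$

It is a nondecreasing step function of the vote $w\cdot z(x)$.

**Penalizing distant stumps.** Let $z^{j,L}$ be $z$ with the coordinates $i<j-L$ set to 1 and the coordinates $i>j+L$ set to 0. For given $j,w,t$, write

$$B=\{x:\ w\cdot z(x)>t\},\qquad B^L=\{x:\ w\cdot z^{j,L}(x)>t\}.$$

The set $B^L$ depends on at most $2L+1$ stumps. Let $\Lambda=\{2,4,8,\dots,L_*\}$, where $L_*$ is the least power of two that is at least $1+\sqrt{2/\gamma}$, and put

$$a_L=\gamma L^{3/2}/160 .$$

Since $L_*\le5/\sqrt\gamma$, we have $\sum_{L\in\Lambda}a_L\le1$. Let $\bar c_j=c_j$ where $z_j=0$, and $\bar c_j=c_{j-1}$ where $z_j=1$. The *penalized regret* of index $j$ is

$$Z_j(w,t)=\int(\bar c_j-y)(\mathbf 1_B-z_j)\,d\widehat\mu+\sum_{L\in\Lambda}a_L\,\widehat\mu(B\triangle B^L). \tag{3}$$

By (1), the first term is at least $\widehat R_c(B)-\widehat R_c(A_j)$ for every $c\in I_j$.

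**Algorithm 1** HullVote

1. Select $A_1,\dots,A_m$ and $c_0,\dots,c_m$ as above. Set $N=\lceil12m^2/\gamma^2\rceil$.
2. Enumerate the weight vectors whose entries are positive multiples of $1/N$.
3. Stop at the first $w$ for which every $j$ has a multiple $t_j\in[W_{j-1},W_j)$ of $1/N$ with $Z_j(w,t_j)\le5\gamma$.
4. Return the score (2).

## 3 THEORETICAL RESULTS

**Notation.** The sample consists of $n$ iid draws from $\mathcal D$, of which $n_y$ have label $y$. Statements involving $n_0,n_1$ are conditional on these counts. The letter $C$ denotes universal constants, and the usual measurability conditions on classes are assumed. Unless stated otherwise, $\mu_y=\mathcal D_y$. In the *joint normalization* we take instead $\mu_y(A)=\mathcal D(A\times\{y\})$, estimated from all $n$ points.

A score $T:\mathcal X\to[0,1]$ is **$\varepsilon$-universal** for $\mathcal A$ if

$$\max\big\{R_c(\{T>c\}),\ R_c(\{T\ge c\})\big\}\le V(c)+\varepsilon\qquad\text{for all }c\in[0,1]. \tag{4}$$

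An ROC curve meets each line $u+v=r$, $0\le r\le2$, exactly once. We say $T$ **$\varepsilon$-dominates** $S$ if, on each such line, the point $(u,v)$ of $T$ and the point $(u',v')$ of $S$ satisfy $v\ge v'-\varepsilon$, or equivalently $u\le u'+\varepsilon$.

### 3.1 From costs to rank metrics

**Proposition 1.** *Suppose $T$ satisfies (4) for some function $V$. Suppose also that $cu'+(1-c)(1-v')\ge V(c)$ for every $c\in[0,1]$ and every point $(u',v')$ on the ROC curve of $S$. Then $T$ $\varepsilon$-dominates $S$, and for all $\alpha\in(0,1)$,*

$$\mathrm{AUC}(T)\le\mathrm{AUC}(S)+2\varepsilon,\quad \mathrm{KS}(T)\le\mathrm{KS}(S)+2\varepsilon,\quad \mathrm{P@k}_\alpha(T)\le\mathrm{P@k}_\alpha(S)+\varepsilon. \tag{5}$$

In particular, a score that is $\varepsilon$-universal for the stumps satisfies (5) against every base model.

### 3.2 Exact domination

**Theorem 1.** *For every finite class $\mathcal A$ and every distribution, some binned vote of members of $\mathcal A$ is $0$-universal for $\mathcal A$.*

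On a training sample, one binned vote thus has an ROC curve on or above those of all the base models. It is no worse than any of them in any metric that improves as the curve rises, including partial AUC and the best F-score.

### 3.3 Optimal sample size

**Theorem 2.** *Let $\mathcal A$ have VC dimension at most $d$, where $d\ge1$, and let $\varepsilon,\delta\in(0,1)$. HullVote always terminates. It returns a binned vote of $m\le1+\sqrt{18/\varepsilon}$ members of $\mathcal A$, whose weights have a common denominator $N=O(\varepsilon^{-3})$. If*

$$\min\{n_0,n_1\}\ \ge\ C\,\frac{d+\log(1/\delta)}{\varepsilon^2}, \tag{6}$$

*then its output is $\varepsilon$-universal for $\mathcal A$ with probability at least $1-\delta$. The same holds in the joint normalization, with $n$ in place of $\min\{n_0,n_1\}$.*

*For $M$ base models, $d=O(\log2M)$, and the algorithm takes $O(Mn(\log n+\varepsilon^{-1/2}))+n\,(2/\varepsilon)^{O(\varepsilon^{-1/2})}$ arithmetic operations.*

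The values of $T$ can also serve as probability forecasts. Let

$$\ell_c(p,y)=c\,\mathbf 1_{[p>c,\,y=0]}+(1-c)\,\mathbf 1_{[p\le c,\,y=1]}.$$

Up to normalization and a continuity convention, the bounded proper losses are the mixtures of the $\ell_c$ (Ehm et al., 2016).

**Corollary 1.** *Let $\mathcal F$ be a class of predictors whose level sets $\{f>c\}$, for $f\in\mathcal F$ and $c\in[0,1]$, have VC dimension at most $d$, where $d\ge1$. Run HullVote on these sets in the joint normalization, with $n\ge C(d+\log(1/\delta))/\varepsilon^2$. With probability at least $1-\delta$,*

$$\mathbb E\,\ell(T(X),y)\le\inf_{f\in\mathcal F}\mathbb E\,\ell(f(X),y)+\varepsilon$$

*for every $\ell=\int\ell_c\,d\rho(c)$ with $\rho$ a probability measure on $[0,1]$.*

### 3.4 Margin result for all three losses

The margin adjustment of Csillag et al. (2022) lowers the scores of positive examples by $\theta$. Write $S-\theta y$ for the adjusted score. Let $\mathcal R_y(\mathcal H)$ be the Rademacher complexity of $\mathcal H$ on $n_y$ draws from $\mathcal D_y$.

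**Corollary 2.** *Let $\mathcal H$ be a class of functions into $[-1,1]$, let $\theta>0$, and let $\varepsilon,\delta\in(0,1)$. Suppose we have two independent samples, each with $n_y$ points of label $y$, where for $y=0,1$*

$$n_y\ge C\varepsilon^{-2}\log\frac2{\varepsilon\delta},\qquad \mathcal R_y(\mathcal H)+n_y^{-1/2}\le\frac{\theta\varepsilon}C .$$

*There is a learner that returns a binned vote $T$ of thresholded members of $\mathrm{conv}(\mathcal H)$ with the following property. With probability at least $1-\delta$, $T$ $\varepsilon$-dominates $S-\theta y$, and satisfies (5) against it, for every $S\in\mathrm{conv}(\mathcal H)$.*

One two-layer score therefore attains, up to $2\varepsilon$, the best margin-adjusted AUC, KS and P@k, even when different voting scores attain these optima. The learner is not claimed to be efficient.

### 3.5 Randomized runs

**Proposition 2.** *Under (6), one can compute $E=O(\varepsilon^{-2}\log(2/\varepsilon))$ binned votes such that, with probability at least $1-\delta$, scoring each example by a uniformly random one of them is $\varepsilon$-universal. Risks are averaged over this random choice. Once the stumps are selected, the number of real arithmetic operations is polynomial in $n$ and $1/\varepsilon$.*

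### 3.6 Lower bounds

**Proposition 3.**

*(a) Let $\mathcal A$ have VC dimension $d\ge2$, and let $\varepsilon\le1/80$ and $\delta\le1/8$. Suppose that, for every distribution, a learner returns with probability at least $1-\delta$ a score of any form with $\mathrm{KS}(T)\le\inf_{A\in\mathcal A}\mathrm{KS}(\mathbf 1_A)+2\varepsilon$. Then $\min\{n_0,n_1\}\ge(d+\log(1/\delta))/(C\varepsilon^2)$.*

*(b) For some base model and distribution, any function of $m$ stumps that $\varepsilon$-dominates the model has $m+1\ge1/(2\sqrt\varepsilon)$.*

*(c) For some pair of binary base models, some distribution and some $\varepsilon>0$, no unbinned linear combination of stumps $\varepsilon$-dominates both models.*

Since $M$ binary models can shatter $\lfloor\log_2M\rfloor$ points, part (a) also shows that the dependence on $\log M$ is optimal.

## 4 CONCLUSION

Matching the best base model requires no trade-off between rank metrics. One binned vote does so along the whole ROC curve, at the sample size that KS alone requires. This does not say that the vote is the best possible ensemble for each metric, so training for a particular metric may still help.

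The main open question is computational. The mixture in Proposition 2 takes polynomial time, but we do not know whether a single vote can be found in time polynomial in $1/\varepsilon$.

---

# Supplementary Material

## A Proofs and technical results

Subsection A.1 develops the lemmas, and Subsection A.2 deduces the statements of Section 3.

### A.1 Technical results

#### A.1.1 Spacing of the costs

**Lemma 1.** *The selection step stops with $m\le1+\sqrt{2/\gamma}$. It gives $\widehat R_c(A_j)\le\widehat V(c)+\gamma$ for all $c\in I_j$, and*

$$\operatorname{dist}(I_i,I_j)\ge\frac\gamma2\,(|i-j|-1)^2\qquad(i\ne j). \tag{7}$$

*Proof.* The function $c\mapsto\widehat R_c(A_j)-\widehat V(c)$ is continuous and convex, and it vanishes at $c_{j-1}$. So it is at most $\gamma$ on $I_j$, and it equals $\gamma$ at $c_j$ when $c_j<1$.

Let $s_j\in[-1,1]$ be the slope of the affine function $c\mapsto\widehat R_c(A_j)$. If $c_j<1$, then $\widehat R_c(A_j)-\widehat R_c(A_{j+1})$ is at most 0 at $c_{j-1}$ and equals $\gamma$ at $c_j$. Hence

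$$(c_j-c_{j-1})(s_j-s_{j+1})\ge\gamma .$$

Sum the square roots over $a<j\le b$, where $c_b<1$. By Cauchy–Schwarz,

$$(b-a)\sqrt\gamma\le\sqrt{(c_b-c_a)(s_{a+1}-s_{b+1})}\le\sqrt{2(c_b-c_a)}.$$

Taking $a=0$ proves termination and the bound on $m$. For $i<j$, taking $a=i$ and $b=j-1$ proves (7). □

In particular $m\le L_*$, so $B^{L_*}=B$.

#### A.1.2 What voting gains and what locality costs

Write $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$, and for $s\in\mathbb R$ let

$$\varphi_j(s)=\operatorname{clip}\!\left(\frac{s-W_{j-1}}{w_j}\right).$$

This is the fraction of thresholds $t\in[W_{j-1},W_j)$ with $s>t$. Therefore

$$\sum_j w_j\varphi_j(s)=\operatorname{clip}(s),\qquad \sum_{j\ge b}w_j\varphi_j(W_{b-1}+F)\le F\quad(F\ge0). \tag{8}$$

For the next two lemmas, fix $z\in\{0,1\}^m$ and put $s=w\cdot z$. Choose $\kappa$ with $W_{\kappa-1}\le s\le W_\kappa$, and let $\Delta_j=\varphi_j(s)-z_j$. Then

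$$\Delta_j=1-z_j\ge0\ \ (j<\kappa),\qquad \Delta_j=-z_j\le0\ \ (j>\kappa),\qquad \sum_jw_j\Delta_j=0. \tag{9}$$

**Lemma 2.** *For any $0=c_0<\dots<c_m=1$ and either label $y$,*

$$\sum_jw_j(\bar c_j-y)\Delta_j\le-\sum_jw_j\operatorname{dist}(I_j,I_\kappa)\,|\Delta_j| .$$

*Proof.* By the last identity in (9), we may replace $y$ by $\bar c_\kappa$. For $j\ne\kappa$, the product $(\bar c_j-\bar c_\kappa)\Delta_j$ is nonpositive, and $|\bar c_j-\bar c_\kappa|\ge\operatorname{dist}(I_j,I_\kappa)$. □

**Lemma 3 (locality).** *For $L\in\Lambda$, let $G_L=\sum_{|i-\kappa|>L/2}w_i|\Delta_i|$. Then*

$$\sum_jw_j\big|\varphi_j(s)-\varphi_j(w\cdot z^{j,L})\big|\le4G_L .$$

*Proof.* Split the indices $j$ into three ranges.

*Indices with $|j-\kappa|\le L/2$.* Passing from $z$ to $z^{j,L}$ raises only coordinates $i<\kappa-L/2$ and lowers only coordinates $i>\kappa+L/2$. By (9), each such coordinate changes by at most $|\Delta_i|$. Hence $|w\cdot z^{j,L}-s|\le G_L$. By monotonicity and (8), this range contributes at most

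$$\sum_jw_j\big(\varphi_j(s+G_L)-\varphi_j(s-G_L)\big)\le2G_L .$$

*Indices with $j>\kappa+L/2$.* Here $\varphi_j(s)=0$. Cut this range into consecutive blocks of length $L$, the last possibly shorter. For the block starting at $b$, put

$$F_b=\sum_{i=b}^{\min\{m,\,b+2L-1\}}w_iz_i .$$

If $j$ is in this block, then no coordinate $i\ge b$ is raised in $z^{j,L}$, and every coordinate $i\ge b+2L$ is zero. So $w\cdot z^{j,L}\le W_{b-1}+F_b$, and by (8) the block contributes at most $F_b$. Each index $i$ occurs in at most two of the sums $F_b$, and there $z_i=|\Delta_i|$. The range thus contributes at most $2\sum_{i>\kappa+L/2}w_i|\Delta_i|$.

*Indices with $j<\kappa-L/2$.* Reverse the order of the indices and replace $z$ by $1-z$. This commutes with forming $z^{j,L}$. It sends $s$ to $1-s$ and each value of $\varphi_j$ to one minus that value. The previous case then gives the bound $2\sum_{i<\kappa-L/2}w_i|\Delta_i|$.

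The three bounds add up to $4G_L$. □

Let $Z_j(w)$ be the average of $Z_j(w,t)$ over $t\in[W_{j-1},W_j)$. The difference $\mathbf 1_{[s>t]}-\mathbf 1_{[s'>t]}$ does not change sign as $t$ varies, so

$$Z_j(w)=\int\Big[(\bar c_j-y)\big(\varphi_j(w\cdot z)-z_j\big)+\sum_{L\in\Lambda}a_L\big|\varphi_j(w\cdot z)-\varphi_j(w\cdot z^{j,L})\big|\Big]d\widehat\mu. \tag{10}$$

This function is continuous on the open simplex and takes values in $[-2,4]$.

**Lemma 4.** *For all positive weights $w$, $\ \sum_jw_jZ_j(w)\le0$.*

*Proof.* We show that the weighted sum of the integrands in (10) is nonpositive at every $(z,y)$. Write $D_i=|i-\kappa|$. By Lemma 2, (7) and Lemma 3, this sum is at most

$$\sum_{i\ne\kappa}w_i|\Delta_i|\Big(-\frac\gamma2(D_i-1)^2+4\sum_{L\in\Lambda,\ L<2D_i}a_L\Big).$$

If $D_i=1$, the bracket is zero. If $D_i\ge2$, then

$$4\sum_{L\in\Lambda,\ L<2D_i}a_L\le\frac\gamma{40}\cdot\frac{(2D_i)^{3/2}}{1-2^{-3/2}}\le\frac\gamma8D_i^2\le\frac\gamma2(D_i-1)^2 .\qquad□$$

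#### A.1.3 Weights that satisfy every index

**Lemma 5.** *Let $Z$ be a continuous map from the open simplex to $[-2,\infty)^m$ with $w\cdot Z(w)\le0$ for all $w$. For each $\tau\in(0,1/2]$, there is a $w$ with $\min_jw_j\ge\tau/m$ and $\max_jZ_j(w)\le4\tau$.*

*Proof.* Let $K$ be the set of weight vectors whose entries are all at least $\tau/m$, and let $\Pi$ be the Euclidean projection onto $K$. By Brouwer's theorem, some $w\in K$ satisfies $w=\Pi(w+Z(w))$. Then $w'\cdot Z(w)\le w\cdot Z(w)\le0$ for every $w'\in K$. Taking $w'=(1-\tau)e_j+(\tau/m)\mathbf 1$ gives $(1-\tau)Z_j(w)\le2\tau$. □

#### A.1.4 Generalization, one scale at a time

We use the following theorem of Li, Long and Srinivasan (2001). Let $\mathcal C$ have VC dimension at most $d'$, where $d'\ge1$, and let $\eta,\nu,\delta'\in(0,1/2]$. If an iid sample from $P$ has size at least

$$C\,\frac{d'\log(1/\nu)+\log(1/\delta')}{\eta^2\nu},$$

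then with probability at least $1-\delta'$, every $U\in\mathcal C$ satisfies $|P(U)-\widehat P(U)|\le\eta\,(P(U)+\widehat P(U)+\nu)$. Rearranging gives

$$|P(U)-\widehat P(U)|\le4\eta\,\widehat P(U)+2\eta\nu. \tag{11}$$

**Lemma 6.** *Under the sample size condition of Theorem 2, in either normalization, the following holds with probability at least $1-\delta$. For all $j$, $w$, $t$ and all $c\in I_j$,*

$$R_c(\{w\cdot z>t\})\le V(c)+Z_j(w,t)+4\gamma .$$

*Proof.* *Step 1: classes that do not depend on the sample.* For $L\in\Lambda$, put $r=4L+1$. Let $\mathcal V_L$ consist of all sets $\{\sum_{i\le r}b_i\mathbf 1_{A'_i}>t\}$ with $A'_i\in\mathcal A$ and $b_i,t\in\mathbb R$. Let

$$\mathcal C_L=\{U\setminus U':\ U,U'\in\mathcal V_L\}.$$

This class contains $\mathcal A$, the members of $\mathcal V_L$, and their complements.

Consider $\lambda dr$ points, with $\lambda\ge2$. Apply Sauer's lemma to $\mathcal A$ and to halfspaces in $\mathbb R^r$. It shows that $\mathcal V_L$ has at most $(e\lambda r)^{dr}(e\lambda d)^{2r}$ traces on these points, and $\mathcal C_L$ has at most the square of this number. If $\mathcal C_L$ shatters the points, then

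$$\lambda\log2\le2\log(e\lambda r)+4\log(e\lambda),$$

which forces $\lambda=O(\log r)$. So $\mathcal C_L$ has VC dimension $O(dL\log L)$.

*Step 2: relative deviations.* Apply (11) to $\mathcal C_L$, once for each label, with

$$\eta=a_L/8,\qquad\nu=L^{-7/4},\qquad\delta'=\delta/(2L).$$

In the joint normalization, use the sets $U\times\{y\}$. The required sample size is at most

$$C\,\frac{dL\log^2L+\log(2L/\delta)}{\gamma^2L^{5/4}}.$$

This is $O((d+\log(1/\delta))/\gamma^2)$ uniformly in $L$. The failure probabilities add up to at most $\delta$. Outside the failure event, for all $L\in\Lambda$, all $U\in\mathcal C_L$ and both labels,

$$|\mu_y(U)-\widehat\mu_y(U)|\le\frac{a_L}2\,\widehat\mu_y(U)+\frac{\gamma L^{-1/4}}{640}. \tag{12}$$

*Step 3: telescoping.* Write $e(U)=R_c(U)-\widehat R_c(U)$. By (12) with $L=2$, we have $|e(U)|\le\gamma$ on $\mathcal V_2$. In particular,

$$e(B^2)\le\gamma\qquad\text{and}\qquad\widehat V(c)\le V(c)+\gamma .$$

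For $L<L_*$, both $B^L$ and $B^{2L}$ belong to $\mathcal V_L$. Apply (12) to their two set differences. Using (1) and $\sum_y|c-y|=1$, we get

$$e(B^{2L})-e(B^L)\le\frac{a_L}2\,\widehat\mu(B^{2L}\triangle B^L)+\frac{\gamma L^{-1/4}}{320}.$$

Now $\widehat\mu(B^{2L}\triangle B^L)\le\widehat\mu(B\triangle B^{2L})+\widehat\mu(B\triangle B^L)$. Also $a_L\le a_{2L}$ and $\sum_{L\in\Lambda}L^{-1/4}<6$. Summing over $L$ and recalling that $B^{L_*}=B$ gives

$$e(B)\le2\gamma+\sum_{L\in\Lambda}a_L\,\widehat\mu(B\triangle B^L).$$

The sum is exactly the penalty in (3). Hence, for $c\in I_j$, Lemma 1 yields

$$R_c(B)\le\widehat R_c(A_j)+Z_j(w,t)+2\gamma\le\widehat V(c)+Z_j(w,t)+3\gamma\le V(c)+Z_j(w,t)+4\gamma .\qquad□$$

#### A.1.5 Level sets of a binned vote

**Lemma 7.** *Let $t_j\in[W_{j-1},W_j)$ and $B_j=\{w\cdot z>t_j\}$. If $R_c(B_j)\le V(c)+\varepsilon$ for all $j$ and all $c\in I_j$, then the score (2) is $\varepsilon$-universal.*

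*Proof.* The thresholds increase with $j$, so $B_j=\{T\ge c_j\}$. Thus $\{T>c\}=B_j$ for $c\in[c_{j-1},c_j)$, and $\{T\ge c\}=B_j$ for $c\in(c_{j-1},c_j]$. The remaining sets are $\{T>1\}=\emptyset$ and $\{T\ge0\}=\mathcal X$, and $R_1(\emptyset)=R_0(\mathcal X)=0$. □

### A.2 Proofs of the main results

**Proof of Proposition 1.** Each point $(u,v)$ on the curve of $T$ is a mixture of the decisions $\{T>c\}$ and $\{T\ge c\}$ for some $c\in[0,1]$. For this $c$ and every point $(u',v')$ on the curve of $S$, the hypotheses give

$$c(u-u')+(1-c)(v'-v)\le\varepsilon. \tag{13}$$

When $u+v=u'+v'$, the left side equals $v'-v$. This proves domination. It also gives $v-u\ge v'-u'-2\varepsilon$, which is the KS bound.

Parametrizing a curve by $r=u+v$ gives $\int v\,du=\int_0^2v\,dr-\tfrac12$, and the AUC bound follows.

Finally, take the two points that select a fraction $\alpha$. The excess P@k loss is $s=\pi(v'-v)=(1-\pi)(u-u')$. If $s>0$, both differences in (13) are at least $s$, so $s\le\varepsilon$. □

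**Proof of Theorem 1.** Since $\mathcal A$ is finite, there are $0=c_0<\dots<c_m=1$ and $A_j\in\mathcal A$ with $R_c(A_j)=V(c)$ on $I_j$. Define $Z_j$ by (3), with $\mu$ in place of $\widehat\mu$ and with no penalty. Lemma 2 gives $w\cdot Z(w)\le0$, so Lemma 5 applies.

The number $Z_j(w,t)$ depends only on $j$ and on a subset of $\{0,1\}^m$, so it takes finitely many values. Choose $\tau$ so that $4\tau$ is below every positive one, and take $w$ from Lemma 5. For each $j$, some $t_j\in[W_{j-1},W_j)$ has $Z_j(w,t_j)\le Z_j(w)\le4\tau$, and hence $Z_j(w,t_j)\le0$. By (1), $R_c(B_j)\le V(c)$ on $I_j$. Lemma 7 finishes the proof. □

**Proof of Theorem 2.** Lemma 1 gives the bounds on $m$ and $N$. By Lemmas 4 and 5 with $\tau=\gamma$, there is a $w$ with $w_j\ge\gamma/m$ and $Z_j(w)\le4\gamma$ for all $j$.

Round $w$ to a vector $w'$ of multiples of $1/N$ that sum to one, moving each entry by at most $1/N$. The entries stay positive because $\gamma/m>1/N$. For $b,b'>0$,

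$$|\operatorname{clip}(a/b)-\operatorname{clip}(a'/b')|\le\frac{|a-a'|+|b-b'|}b .$$

In each value of $\varphi_j$ in (10), the numerator is a linear function of $w$ with coefficients in $[-1,1]$, and the denominator is $w_j$. Each such value therefore changes by at most $2m^2/(N\gamma)$. Since $\widehat\mu$ has mass at most 2 and $\sum_La_L\le1$,

$$Z_j(w')\le Z_j(w)+2\cdot3\cdot\frac{2m^2}{N\gamma}\le5\gamma .$$

The function $Z_j(w',\cdot)$ is constant on each interval $[i/N,(i+1)/N)$. So each $j$ has an admissible multiple $t_j$ of $1/N$ with $Z_j(w',t_j)\le5\gamma$, and the search terminates.

On the event of Lemma 6, whichever weights and thresholds the search returns satisfy $R_c(B_j)\le V(c)+9\gamma$ on $I_j$. Since $9\gamma=\varepsilon$, Lemma 7 shows that the output is $\varepsilon$-universal.

For the running time, sorting the $M$ scores gives the $O(Mn)$ affine functions $c\mapsto\widehat R_c(A)$. Each selection step is one pass through them. The search then examines at most $N^m$ weight vectors, with $N$ thresholds each, and one evaluation of (3) takes $O(nm|\Lambda|)$ operations. □

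**Proof of Corollary 1.** In the joint normalization, $\mathbb E\,\ell_c(f(X),y)=R_c(\{f>c\})$ for every predictor $f$. Theorem 2 therefore gives $\mathbb E\,\ell_c(T(X),y)\le\mathbb E\,\ell_c(f(X),y)+\varepsilon$ for all $c$ and all $f\in\mathcal F$. Integrate with respect to $\rho$. □

**Proof of Corollary 2.** Apply Lemma 1 of Csillag et al. (2022) to $\mathrm{conv}(\mathcal H)$ and the first sample, in both directions and for both labels. It gives the following with probability at least $1-\delta/2$: for all $S\in\mathrm{conv}(\mathcal H)$, $t\in\mathbb R$ and $y$,

$$\mathcal D_y\{S\le t\}\le\widehat{\mathcal D}_y\{S\le t+\theta/4\}+\zeta,\qquad \widehat{\mathcal D}_y\{S\le t\}\le\mathcal D_y\{S\le t+\theta/4\}+\zeta,$$

where

$$\zeta=\max_y\left\{\frac{16}\theta\big(\mathcal R_y(\mathcal H)+n_y^{-1/2}\big)+\sqrt{\frac{\log(8/\delta)}{2n_y}}\right\}\le\frac\varepsilon8 .$$

Take an $\varepsilon/8$-net of $[0,1]$ of size $O(1/\varepsilon)$. For each $c$ in the net, let $(S_c,t_c)$ minimize

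$$c\,\widehat{\mathcal D}_0\{S>t+\theta/4\}+(1-c)\,\widehat{\mathcal D}_1\{S\le t+3\theta/4\},$$

and put $A_c=\{S_c>t_c+\theta/2\}$. The inequalities above give $R_c(A_c)\le V_\theta(c)+2\zeta$, where

$$V_\theta(c)=\inf_{S,t}\Big[c\,\mathcal D_0\{S>t\}+(1-c)\,\mathcal D_1\{S-\theta\le t\}\Big].$$

Risks and $V_\theta$ are 1-Lipschitz in $c$. So the class $\mathcal A=\{A_c\}$ has $V\le V_\theta+\varepsilon/2$ on all of $[0,1]$. Its VC dimension is $O(\log(2/\varepsilon))$.

Run HullVote on this class and the second sample, with parameters $\varepsilon/2$ and $\delta/2$. Its output satisfies (4) with $V_\theta$ in place of $V$. Every point on the ROC curve of any $S-\theta y$ has cost at least $V_\theta(c)$, so Proposition 1 applies. □

**Proof of Proposition 2.** Run exponential weights on the $m$ indices for $E=\lceil18\log(2m)/\gamma^2\rceil$ rounds. In round $e$, give index $j$ the gain $Z_j(w^e)\in[-2,4]$. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) and Lemma 4 give, for every $j$,

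$$\frac1E\sum_eZ_j(w^e)\le\frac1E\sum_ew^e\cdot Z(w^e)+6\sqrt{\frac{\log m}{2E}}\le\gamma .$$

In each round, let $t_j^e$ minimize the step function $Z_j(w^e,\cdot)$ on its interval. This function has $O(n|\Lambda|)$ pieces. Averaging Lemma 6 over the rounds bounds the mean risk of the $j$th sets by $V(c)+5\gamma$ on $I_j$. All $E$ votes use the same values $c_0,\dots,c_m$, so the proof of Lemma 7 applies to their mixture. □

**Proof of Proposition 3.**

(a) This is the usual testing argument (Tsybakov, 2009). Let $q=\lfloor d/2\rfloor$ and $\beta=40\varepsilon\le1/2$. Take shattered points $x_1,x_1',\dots,x_q,x_q'$, and let $\mathcal D_0$ be uniform on them. For $\sigma\in\{\pm1\}^q$, let $\mathcal D_1^\sigma$ give mass $(1+\sigma_i\beta)/(2q)$ to $x_i$ and $(1-\sigma_i\beta)/(2q)$ to $x_i'$.

The best set has $v-u=\beta/2$. Each point at which another set differs from it costs $\beta/(2q)$. A successful score therefore has a level set that differs from the best set in at most $q/10$ points. The guesses $\hat\sigma_i=\operatorname{sign}(T(x_i)-T(x_i'))$ then contain at most $q/10$ errors. Their expected number of errors is at most $q/10+\delta q<3q/8$.

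Flipping one sign changes $\mathcal D_1^\sigma$ by Kullback–Leibler divergence

$$\frac\beta q\log\frac{1+\beta}{1-\beta}\le\frac{3\beta^2}q .$$

If $n_1\le q/(24\beta^2)$, Pinsker's inequality bounds the total variation distance between the two samples by $1/4$. For uniform $\sigma$, each guess would then be wrong with probability at least $3/8$, a contradiction.

The majority of the guesses also distinguishes $\sigma=\mathbf 1$ from $\sigma=-\mathbf 1$ with error at most $\delta$. The Bretagnolle–Huber inequality then gives $4\delta\ge e^{-3\beta^2n_1}$. Together, the two bounds prove the claim for $n_1$. Exchanging the classes proves it for $n_0$.

(b) Let $S_1(x)=x$ on $[0,1]$, and let $\mathcal D_0,\mathcal D_1$ have densities $2(1-x)$ and $2x$. At cost $c$, the optimal set is $\{x>c\}$, and a wrong decision at $x$ adds risk at rate $2|x-c|$.

A function of $m$ stumps is constant on some open interval of length at least $1/(m+1)$. Let $c$ be its midpoint. Every thresholding of the function, even with random tie-breaking, has risk at least $V(c)+1/(4(m+1)^2)$. Domination requires one with risk at most $V(c)+\varepsilon$.

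(c) Give the pair $(S_1,S_2)$ these laws:

| | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $\mathcal D_0$ | $1/2$ | $1/3$ | $0$ | $1/6$ |
| $\mathcal D_1$ | $0$ | $2/3$ | $1/3$ | $0$ |

The two ROC curves have corners $(1/2,2/3)$ and $(1/6,1/3)$. Both lie on or above the diagonal, and each corner is strictly above the other curve.

Up to a constant, a linear combination of stumps is $aS_1+bS_2$. There are three cases.

- If $ab=0$, its curve is one of the two base curves or lies on or below the diagonal.
- If $ab>0$, its unique top cell is $(1,1)$ or $(0,0)$. That cell holds only negatives, so the curve passes below the diagonal.
- If $ab<0$, its unique bottom cell is $(0,1)$ or $(1,0)$. The curve then passes through $(1,2/3)$ or $(2/3,1/3)$, again below the diagonal.

No combination dominates both models. Only finitely many curves arise, so the failure persists for some $\varepsilon>0$. □
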